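# Exact Sobolev Norm Learning Rates for Least-Squares Regression with Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least-squares regression over a Sobolev space estimates derivatives at the minimax rate, however large the order of the space is. We show that this fails for the infinitely smooth kernels used in practice, and we determine what holds instead. For a class of radial kernels containing the Matérn, Gaussian, and inverse multiquadric families, we prove upper bounds in Sobolev norms on convex domains and matching lower bounds on the ball. The constants do not depend on the kernel. Among the sufficiently smooth kernels of this class, the minimax rate for derivatives is attainable if and only if the kernel is *not* infinitely differentiable. For a Gaussian kernel of fixed width, the best squared error for $t$-th derivatives of functions of smoothness $s$ is of order $n^{-(2s+1-4t)_+/(2s+d)}$. Tuning the width reduces the loss to an exact power of $\log n$. The loss arises in a boundary layer, outside of which all these kernels are optimal.

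## 1 Introduction

Let $D=((x_i,y_i))_{i=1}^n$ be an independent sample from a distribution $P$ on $X\times\mathbb R$, where $X\subseteq\mathbb R^d$, and let $f_P^*$ be the conditional mean function. The least-squares support vector machine (LS-SVM), or kernel ridge regression, over a reproducing kernel Hilbert space (RKHS) $H$ is

$$
f_{D,\lambda}=\operatorname*{arg\,min}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\Big\}.\tag{1}
$$

Fischer and Steinwart [5] showed that differentiating $f_{D,\lambda}$ can be an optimal way to estimate derivatives. If $H$ is a Sobolev space of order $r$ and $f_P^*$ is bounded and has Sobolev smoothness $s<r$, then the squared error in the Sobolev norm of order $t<s$ is

$$
n^{-\frac{2(s-t)}{2s+d}}.\tag{2}
$$

This is the minimax rate [5, 14, 16]. It does not depend on $r$, which suggests that a user who does not know $s$ should take a kernel as smooth as possible.

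The natural candidates, such as the Gaussian kernel, lie outside this theory. Their power spaces are not Sobolev spaces, and targets of finite smoothness satisfy no polynomial source condition [13]. It is therefore unclear whether the most widely used kernels learn derivatives optimally.

We answer this question for a large class of radial kernels. Each small $\lambda$ corresponds to a *resolution* $m$, the largest frequency that the method learns. Let $\rho\le m$ be the local order of decay of the spectral density at this frequency. We prove that the worst-case squared error in the Sobolev norm of integer order $t\ge1$ is of the order

$$
\rho^{2t-1}\,m^{-2(s-t)}+\frac{m^{d+2t}}{n}\Big(1+\frac{\rho^{2t}}{m}\Big).\tag{3}
$$

For Sobolev kernels $\rho$ is bounded, and optimizing over $m$ gives (2). For infinitely smooth kernels $\rho\to\infty$, and (2) is out of reach. For example, if $d=t=1$ and $s=2$, a Matérn kernel achieves $n^{-2/5}$, whereas a fixed Gaussian kernel achieves only $n^{-1/5}$. The $L_2$-rate does not reveal the difference.

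Informally, the LS-SVM behaves like a piecewise polynomial fit of degree $\rho$ on cells of size $\rho/m$. Such a fit resolves the frequency $m$ in the interior and the frequency $\rho m$ at the boundary. This picture explains the variance in (3), but it does not give the sharp bias. For the bias we differentiate the regularized approximation error along dilations (for the upper bound) and along an outgoing spherical wave (for the lower bound). No information about eigenfunctions is needed.

Section 2 fixes notation, Section 3 states the results, and Section 4 evaluates them for concrete kernels. Section 5 discusses related work, and Section 6 contains the proofs.

## 2 Preliminaries

Throughout, $t\ge1$ is an integer and $s>t$ is real. We write $W^s(X)=B^s_{2,2}(X)$ for the Sobolev space of order $s$, and $X_h:=\{x\in X:\operatorname{dist}(x,\partial X)>h\}$. The marginal distribution of $P$ is $\nu$, and $\langle\cdot,\cdot\rangle_\nu$ is the inner product of $L_2(\nu)$.

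We consider radial kernels and their RKHSs on $\mathbb R^d$,

$$
k(x,x')=(2\pi)^{-d}\int e^{i\xi\cdot(x-x')}\kappa(|\xi|)\,d\xi,\qquad \|u\|_H^2=\int\frac{|\hat u(\xi)|^2}{\kappa(|\xi|)}\,d\xi .
$$

Here $\hat u$ is the unitary Fourier transform, $\kappa:(0,\infty)\to(0,\infty)$ is continuously differentiable, and $\kappa(|\cdot|)$ is integrable. Replacing $H$ by its restriction to $X$ does not change (1) on $X$. Our assumption on the kernel is that the *local order*

$$
r(b):=-\frac{b\,\kappa'(b)}{2\kappa(b)}\quad\text{is non-negative and non-decreasing.}\tag{RAD}
$$

Equivalently, $\log\kappa$ is a non-increasing concave function of $\log b$. Integrability forces $r(0+)<d/2$. Moreover, $k\in C^\infty$ if and only if all moments of $\kappa$ are finite, that is, if and only if $r(\infty)=\infty$.

For $m>0$ put

$$\rho=\rho(m):=\min\{m,r(m)\}.$$

We call $m$ *admissible* if $\rho(m)\ge s+d/2$. For such $m$, let $b_*:=m$ if $r(m)\le m$, and otherwise choose $b_*<m$ with $r(b_*)=m$. By concavity, $b_*$ attains the maximum in

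$$
\lambda(m):=\max_{b>0}\Big(\frac{b}{em}\Big)^{2\rho}\kappa(b).\tag{4}
$$

The function $\lambda(\cdot)$ is continuous, because $\log\max_b b^{2\rho}\kappa(b)$ is convex and lower semicontinuous in $\rho$. Since $b_*\le m$ and $\rho(\cdot)$ is non-decreasing,

$$
\lambda(m')\le(m/m')^{2\rho(m)}\lambda(m)\qquad\text{for }m'\ge m.\tag{5}
$$

Hence, if $r(\infty)>s+d/2$, every sufficiently small $\lambda$ equals $\lambda(m)$ for exactly one admissible $m$.

For $\lambda>0$ we equip $H$ with the inner product $\langle u,u'\rangle_\lambda:=\langle u,u'\rangle_\nu+\lambda\langle u,u'\rangle_H$. For $f\in L_2(\nu)$, let $Sf\in H$ be the minimizer in

$$F(f):=\min_{u\in H}\ \|f-u\|_\nu^2+\lambda\|u\|_H^2,$$

and let $Rf:=f-Sf$ be the *residual*. Thus $R=\lambda(T+\lambda)^{-1}$, where $T$ is the integral operator of $k$ on $L_2(\nu)$. The normal equations read

$$
\langle Sf,u\rangle_\lambda=\langle f,u\rangle_\nu,\qquad\text{equivalently}\qquad \langle Rf,u\rangle_\nu=\lambda\langle Sf,u\rangle_H\qquad(u\in H).\tag{6}
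$$

Consequently, $F$ is the quadratic form of the positive semi-definite form $F(f,g):=\langle Rf,g\rangle_\nu$, and

$$
F(f)=\|Rf\|_\nu^2+\lambda\|Sf\|_H^2=\|f\|_\nu^2-\|Sf\|_\lambda^2.\tag{7}
$$

## 3 Main Results

We use the following conditions, with constants $G,B,\sigma>0$.

- **(DOM)** $X$ is open, bounded, and convex, contains $0$, and has a $C^\infty$-boundary.
- **(LEB)** $\nu$ has a $G$-Lipschitz density $p$ on $X$ with $1/G\le p\le G$.
- **(SRC)** $\|f_P^*\|_{W^s(X)}\le B$.
- **(MOM)** $\mathbb E\big((y-f_P^*(x))^2\mid x\big)\le\sigma^2$ almost surely.

By *Gaussian noise* we mean $P(\cdot\mid x)=\mathcal N(f_P^*(x),\sigma^2)$. We abbreviate

$$
\mathcal B(m):=\rho^{2t-1}m^{-2(s-t)},\qquad \mathcal V(m):=m^{d+2t}\Big(1+\frac{\rho^{2t}}m\Big),\qquad \Phi_n(m):=B^2\mathcal B(m)+\frac{\sigma^2}{n}\mathcal V(m).
$$

In the next two theorems the constants depend only on $X,G,s,t$. In particular, the kernel may change with $n$.

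**3.1 Theorem (Upper Bounds).** *Assume (DOM), (LEB), (SRC), and (MOM). There are constants $K,n_0$ with the following property. Let $k$ satisfy (RAD), let $n\ge n_0$ and $\tau\ge1$, and let $m$ be admissible with $m^{d+2}\le n$ and $\lambda:=\lambda(m)\le\kappa(1)m^{-2s}$. Then each of the following holds with probability at least $1-1/\tau-1/n$.*

*(i) On the whole domain,*
$$\|f_{D,\lambda}-f_P^*\|_{W^t(X)}^2\le\tau K\,\Phi_n(m).$$

*(ii) For $\delta>0$ and $h:=\delta\rho/m$, with $K$ depending also on $\delta$,*
$$
m^{2t}\|f_{D,\lambda}-f_P^*\|_{L_2(X)}^2+\|f_{D,\lambda}-f_P^*\|_{W^t(X_h)}^2\le\tau K\Big(B^2m^{-2(s-t)}+\sigma^2\frac{m^{d+2t}}n\Big).
$$

For a fixed kernel, (5) shows that $\lambda(m)\le\kappa(1)m^{-2s}$ for all large $m$. With $m\asymp n^{1/(2s+d)}$, Part (ii) then gives the minimax rate in $L_2(X)$, and also for derivatives outside a boundary layer. The next theorem shows that the additional factors in Part (i) are necessary.

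**3.2 Theorem (Lower Bounds).** *Assume (DOM), (LEB), and Gaussian noise. There are constants $c_0,K,n_0>0$ and $\rho_1\ge s+d/2$ with the following property. Let $k$ satisfy (RAD), let $n\ge n_0$, and let $\rho(m)\ge\rho_1$ and $m^{d+2}\le c_0n$.*

*(i) For every $f_P^*\in W^s(X)$ and every $0<\lambda\le\lambda(m)$, with probability at least $1/50$,*
$$\|f_{D,\lambda}-f_P^*\|_{W^t(X)}^2\ge K^{-1}\sigma^2\mathcal V(m)/n.$$

*(ii) If $\nu$ is the uniform distribution on the unit ball, then there is an $f_P^*$ satisfying (SRC) such that, with probability at least $1/50$,*
$$\|f_{D,\lambda(m)}-f_P^*\|_{W^t(X)}^2\ge K^{-1}\Phi_n(m).$$

We call $(\varepsilon_n)$ the *exact rate* of a family of LS-SVMs if the following two statements hold for some $K$ and all large $n$.

- Some deterministic choice of the parameters gives a squared $W^t(X)$-error of at most $\tau K\varepsilon_n$ with probability at least $1-1/\tau-1/n$, for all $P$ satisfying the four conditions.
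- For the uniform distribution on the ball and Gaussian noise, every deterministic choice gives a squared error of at least $\varepsilon_n/K$ with probability at least $1/50$, for some $f_P^*$ satisfying (SRC).

**3.3 Theorem (Dichotomy).** *Fix a kernel satisfying (RAD) with $r(\infty)>s+d/2$, and fix an admissible $m_0$.*

*(i) If $k\notin C^\infty$, then $\lambda(n^{1/(2s+d)})$ achieves the minimax rate (2).*

*(ii) If $k\in C^\infty$, then the exact rate over all $\lambda>0$ is $\Phi_n^*:=\inf_{m\ge m_0}\Phi_n(m)$, and*
$$\Phi_n^*\cdot n^{\frac{2(s-t)}{2s+d}}\longrightarrow\infty .$$

**3.4 Remark (Scope).** As in [5], the regularization parameter does not depend on the data. We make no claim about data-driven choices or non-integer $t$. The lower bound on the bias is a worst-case statement and is proved only on the ball. The lower bound on the variance holds for every target, and for every domain and design satisfying (DOM) and (LEB).

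## 4 Examples: Matérn, Gevrey, and Gaussian RKHSs

The table evaluates Theorem 3.3. We write $\vartheta:=(2t-1)(2t+d)/(2s+d)$. In the third row, $u:=(2s-2t-a(2t-1))_+$ and $w:=d+2t+(2at-1)_+$.

| Kernel | $\kappa(b)$ | Order of $\rho(m)$ | Rate |
|---|---|---|---|
| Matérn, $r>s+d/2$ | $(1+b^2)^{-r}$ | $1$ | $n^{-\frac{2(s-t)}{2s+d}}$ |
| Slowly growing order | $e^{-\log^2(1+b)}$ | $\log m$ | $n^{-\frac{2(s-t)}{2s+d}}(\log n)^{\vartheta}$ |
| Gevrey, $0<a<1$ | $e^{-b^a}$ | $m^a$ | $n^{-\frac{u}{u+w}}$ |
| Inverse multiquadric | see below | $m$ | $n^{-\frac{(2s+1-4t)_+}{2s+d}}$ |
| Gaussian of fixed width $\ell$ | $e^{-\ell^2b^2}$ | $m$ | $n^{-\frac{(2s+1-4t)_+}{2s+d}}$ |

Condition (RAD) is immediate except for the inverse multiquadric $(1+|x-x'|^2)^{-a}$, $a>0$. There $\kappa(b)$ is a multiple of $\int_0^\infty z^{a-d/2-1}e^{-z-b^2/(4z)}dz$. The integrand is jointly log-concave in $(\log z,\log b)$ and decreasing in $b$, so Prékopa's theorem gives (RAD). The integral is a multiple of $b^{a-d/2}K_{a-d/2}(b)$, and the asymptotics of the Bessel function give $r(b)\sim b/2$.

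For the last two rows, take the resolution $m\asymp n^{1/(2s+d)}$ that gives the optimal $L_2$-rate. By Theorem 3.2(i), the squared $W^t$-error is then at least of order $n^{-(2s+1-4t)/(2s+d)}$ for *every* target, including $f_P^*=0$. This quantity diverges if $s<2t-1/2$, for instance for second derivatives when $s=3$.

Gaussian kernels are usually applied with a width that depends on $n$. For $\kappa(b)=e^{-\ell^2b^2}$ we have

$$
\rho(m)=\min\{m,\ell^2m^2\},\qquad \lambda(m)=\begin{cases}e^{-3\ell^2m^2}&\text{if }\ell^2m\le1,\\ (e^3\ell^2m)^{-m}&\text{if }\ell^2m>1.\end{cases}\tag{8}
$$

**4.1 Corollary (Gaussian Kernels with Tuned Width).** *The exact rate of the Gaussian LS-SVM over all $\lambda>0$ and all widths $n^{-1/(d+2)}\log n\le\ell\le1$ is*
$$n^{-\frac{2(s-t)}{2s+d}}\,(\log n)^{\frac{(2t-1)(2t+d)}{2s+d}}.$$

The lower limit on $\ell$ is polynomially smaller than the customary width $n^{-1/(2s+d)}$.

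## 5 Comparison

**Kernels of finite smoothness.** Theorem 3.3(i) is essentially the result of Fischer and Steinwart [5, Section 4], whose boundedness assumption was removed by Zhang, Li, and Lin [16]. Further bounds for derivatives of LS-SVMs are due to Liu and Li [10] and Hou and Li [7]. The new results here are the two-sided bound (3) and the failure of (2) for every $C^\infty$-kernel satisfying (RAD). Our treatment of the random design follows [5], with Lemma 6.1 in place of the embedding property.

**Gaussian kernels.** Nearly optimal $L_2$-rates with shrinking widths were proved in [3, 6]. Lin and Reimherr [9] study optimal $L_2$-rates for a fixed width under additional conditions on the eigenfunctions. We include the $L_2$-bound in Theorem 3.1(ii) only for contrast with the derivative rates.

For derivatives, the closest result is [7]. With a shrinking width, it bounds the squared uniform error over Hölder balls on the cube by (2) times $(\log n)^{7d/2+4t}$, without a claim that a logarithm is needed. Corollary 4.1 concerns Sobolev balls and Sobolev norms. In that setting it shows that a logarithm is needed and identifies its power.

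**Polynomial approximation.** For $\rho=m$, our bias bound has the exponent that Canuto and Quarteroni [1] found for the $L_2$-projection onto polynomials of degree $m$; see [4] for the ball. The idea of estimating the commutator with differentiation comes from these works, and Lemma 6.4 is an analogue of the trace estimates for polynomial projections in [2].

Several other tools are borrowed. Local polynomials of growing degree are standard in sampling inequalities for smooth kernels [12], and the change of variables in Lemma 6.2 is the map of [8]. The dilation argument is of Rellich type. Identity (15) is a multivariate form of the Krein–Sobolev identity for resolvents of convolution operators on an interval, and the function in Lemma 6.7 is a variant of the Kaiser window.

## 6 Proofs

Unless stated otherwise, $m$ is admissible, $\rho=\rho(m)$, $\lambda=\lambda(m)$, and $M:=\rho m$. Thus $1\le m\le M\le m^2$ and

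$$\mathcal B(m)=M^{2t-1}m^{1-2s},\qquad \mathcal V(m)=m^{d+2t}+m^{d-1}M^{2t}.$$

Constants hidden in $\lesssim$ depend only on $X,G,s,t$, and on $\delta$ where it appears. The outer unit normal is $\mathbf n$, and the *spectrum* of a function is the support of its Fourier transform.

The Fourier transform of $Sf$ is $\kappa$ times a bounded function. Since $\int|\xi|^2\kappa(|\xi|)\,d\xi<\infty$, we have $\partial_iSf\in H$. We also use that $\partial_i$ is skew-symmetric in $H$.

### 6.1 Some Bounds

Define the *local resolution*

$$\omega(x):=\min\Big\{M,\ m+\sqrt{M/\operatorname{dist}(x,\partial X)}\Big\}.$$

For $h=\delta\rho/m$, integration in the distance to the boundary gives

$$
\int_X\omega\lesssim m,\qquad\int_X\omega^{2t+1}\lesssim m^{2t+1}+M^{2t},\qquad\sup_{X_h}\omega\lesssim m.\tag{9}
$$

**6.1 Lemma (Inverse Inequalities).** *Let $u\in H$, $0\le j\le t$, and $h=\delta\rho/m$. Then:*

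*(i) $|\partial^\alpha u(x)|^2\lesssim m^{d-1}\omega(x)^{2j+1}\|u\|_\lambda^2$ for $|\alpha|=j$ and $x\in X$.*

*(ii) $\|u\|_{W^j(X)}\lesssim M^j\|u\|_\lambda$ and $\|u\|_{W^j(X_h)}\lesssim m^j\|u\|_\lambda$.*

*(iii) $\|u\|_{L_2(\partial X)}^2\lesssim M\|u\|_\lambda^2$.*

*Proof.* We may assume that $\|u\|_\lambda=1$, that $\delta\le1/(4e^2)$, and that $X$ satisfies the interior ball condition with radius $2\delta$. Put $N:=\lceil\rho\rceil>t$, so that $N/h\asymp m$ and $N^2/h\asymp M$. By (4),

$$\int\Big(\frac{|\xi|}{em}\Big)^{2\rho}|\hat u(\xi)|^2\,d\xi\le1.$$

Split $u=u_0+u_1$ into the frequencies $|\xi|\le em$ and $|\xi|>em$. Plancherel's theorem, the Cauchy–Schwarz inequality, and $\rho\ge s+d/2$ give

$$\|\partial^\alpha u_1\|_{L_2(\mathbb R^d)}\lesssim m^j,\qquad\|\partial^\alpha u_1\|_\infty\lesssim m^{j+d/2}.$$

Hence $u_1$ satisfies (i) and (ii), and $\|u_0\|_{L_2(X)}\lesssim1$. In the same way, for every unit vector $\theta$,

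$$
\|\partial_\theta^Nu_0\|_{L_2(\mathbb R^d)}\le(em)^N,\qquad\|\partial_\theta^Nu_0\|_\infty\lesssim m^{d/2}(em)^N.\tag{10}
$$

(i) By the interior ball condition, $x$ lies in a ball $B_x\subseteq X$ of radius $h$ with

$$\operatorname{dist}(x,\partial B_x)=\min\{\operatorname{dist}(x,\partial X),h/2\}.$$

Let $Q$ be the Taylor polynomial of $u_0$ at $x$ of degree $N-1$. By (10), on $B_x$ we have

$$|u_0-Q|\lesssim m^{d/2}\frac{(2ehm)^N}{N!}\le m^{d/2}2^{-N}.$$

Therefore $\|Q\|_{L_2(B_x)}\lesssim1+N^{d/2}2^{-N}\lesssim1$. Since $\partial^\alpha u_0(x)=\partial^\alpha Q(x)$, Lemma A.1(iii), rescaled to $B_x$, gives the claim.

(ii) Let $g$ be the restriction of $u_0$ to a segment $I\subseteq X$ of length between $h$ and $2h$. Let $Q$ be its Taylor polynomial of degree $N-1$ at an endpoint. Young's inequality gives

$$
\|(g-Q)^{(j)}\|_{L_2(I)}\le\frac{(2h)^{N-j}}{(N-j)!}\|g^{(N)}\|_{L_2(I)}\lesssim m^j(em)^{-N}\|g^{(N)}\|_{L_2(I)}.
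$$

Together with Lemma A.1(ii), this yields

$$
\|g^{(j)}\|_{L_2(I)}\lesssim M^j\big(\|g\|_{L_2(I)}+(em)^{-N}\|g^{(N)}\|_{L_2(I)}\big).\tag{11}
$$

If the left side is restricted to the middle half of $I$, then $M^j$ can be replaced by $m^j$.

Let $X^\theta$ be the union of the chords of $X$ with direction $\theta$ and length at least $h$. Cut these chords into segments as above, square (11), and integrate. By (10) we get $\|\partial_\theta^ju_0\|_{L_2(X^\theta)}\lesssim M^j$.

We have $x\in X^\theta$ whenever $\theta$ makes an angle of at most $\pi/3$ with the direction from $x$ to the center of $B_x$. Equivalence of norms for homogeneous polynomials in $\theta$ thus gives

$$\sum_{|\alpha|=j}|\partial^\alpha u_0(x)|^2\lesssim\int_{\mathbb S^{d-1}}\mathbf 1_{X^\theta}(x)\,|\partial_\theta^ju_0(x)|^2\,d\theta.$$

Integrating over $x$ proves the first bound. For the second, cover the intersection of each line with $X_h$ by disjoint segments of length $h/2$ that meet $X_h$. Their concentric doubles lie in $X$ and have bounded overlap, so the improved form of (11) applies.

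(iii) Combine (ii) with the trace inequality $\|u\|_{L_2(\partial X)}^2\lesssim\|u\|_{L_2(X)}\|u\|_{W^1(X)}$. ∎

In the other direction, frequencies below a fixed fraction of $m$ are learned with an error that is exponentially small in $\rho$.

**6.2 Lemma (Band-Limited Functions).** *There are $\epsilon,c\in(0,1)$, depending only on $X$, with the following property. For every $U\in L_2(\mathbb R^d)$ with spectrum in $\{|\xi|\le\epsilon m\}$ there is a $g\in H$ with*
$$\|U-g\|_{C^t(\overline X)}+\sqrt\lambda\,\|g\|_H\lesssim e^{-c\rho}\|U\|_{L_2(\mathbb R^d)}.$$

*Proof.* Let $\|U\|_{L_2(\mathbb R^d)}=1$. If $r(m)\le m$, then $\lambda=e^{-2\rho}\kappa(m)$ and we take $g=U$.

Otherwise $\rho=m$ and $\lambda=(b_*/(em))^{2m}\kappa(b_*)$. For $m<d$ we can take $g=0$, so let $m\ge d$. Fix $A\ge1$ with $X\subseteq(-A,A)^d$, and put

$$L:=\lfloor m/d\rfloor-1,\qquad\theta:=\frac{b_*}{16Am},\qquad z_j(x):=\frac{\sin(\theta x_j)}\theta.$$

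On the complex polydisc $|z_j|\le8A$, the inverse $x_j(z)=\theta^{-1}\arcsin(\theta z_j)$ is holomorphic and satisfies $|x_j(z)|\le2|z_j|$. We also have $|U(x)|\lesssim m^{d/2}e^{\epsilon m|\operatorname{Im}x|}$ on $\mathbb C^d$. Hence

$$\Gamma(z):=U(x(z))\prod_j\frac{x_j(z)}{z_j}$$

is holomorphic on the polydisc, with $|\Gamma|\lesssim\Gamma_0:=m^{d/2}e^{16A\sqrt d\,\epsilon m}$. Its Taylor coefficient of index $\beta$ is therefore $O(\Gamma_0(8A)^{-|\beta|})$.

Let $Q$ be the Taylor polynomial of $\Gamma$ of degree $L$ in each variable, and set

$$g(x):=Q(z(x))\prod_j\frac{\sin(\theta x_j)}{\theta x_j}.$$

For complex $x$ with $|x_j|\le2A$ we have $|z_j(x)|\le4A$, so $|U-g|\lesssim\Gamma_02^{-L}$. Cauchy's estimates give the same bound in $C^t(\overline X)$.

For real $x$ we have $|z_j(x)|\le1/\theta$, so $|Q(z(x))|\lesssim\Gamma_0(2m/b_*)^{dL}$. The product in the definition of $g$ has $L_2$-norm $(\pi/\theta)^{d/2}$. Thus $\|g\|_{L_2(\mathbb R^d)}\lesssim\Gamma_0(2m/b_*)^m$.

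The spectrum of $g$ lies in $|\xi|\le\sqrt d(L+1)\theta\le b_*$, where $\kappa\ge\kappa(b_*)$. It follows that $\sqrt\lambda\|g\|_H\lesssim\Gamma_0(2/e)^m$. For small $\epsilon$, both bounds are $O(e^{-cm})$. ∎

We keep $\epsilon$ and $c$ fixed from now on.

**6.3 Corollary.** *Let $\lambda\le\kappa(1)m^{-2s}$, $0\le a\le s$, and $\|f\|_{W^a(X)}\le1$. Then there is a $g\in H$ with $\sqrt\lambda\|g\|_H\lesssim m^{-a}$ and $\|f-g\|_{W^j(X)}\lesssim m^{j-a}$ for all integers $0\le j\le\min\{a,t\}$. In particular, $F(f)\lesssim m^{-2a}$.*

*Proof.* Extend $f$ boundedly to $W^a(\mathbb R^d)$. If $r(m)>m$, apply Lemma 6.2 to the part of $f$ with frequencies $|\xi|\le\epsilon m$, and use $e^{-cm}\lesssim m^{-s}$.

Otherwise let $g$ be the part of $f$ with $|\xi|\le m$. The bounds on $f-g$ are immediate. The bound on $\|g\|_H$ follows because (RAD) gives

$$
\sup_{b\le m}\frac{\lambda}{\kappa(b)\max\{1,b\}^{2a}}=\max\Big\{\frac\lambda{\kappa(1)},\frac{\lambda}{\kappa(m)m^{2a}}\Big\}\le m^{-2a}.\qquad∎
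$$

### 6.2 Upper Rates

Lemma 6.1 and Corollary 6.3 alone would give the factor $\rho^{2t}$ in the squared bias. To save one power of $\rho$, we show that the residual does not concentrate at the boundary.

**6.4 Lemma (Boundary Residual).** *For $f\in W^1(X)$,*
$$\|Rf\|_{L_2(\partial X)}^2\lesssim F(f)+F(f)^{1/2}F(x\cdot\nabla f)^{1/2}.$$

*Proof.* Extend $f$ to $W^1(\mathbb R^d)$, so that $Rf=f-Sf$ is defined on $\mathbb R^d$. Write $f_a(x):=f(ax)$. Since $\kappa$ is non-increasing, $\|u_a\|_H^2\le a^{-d}\|u\|_H^2$ for $u\in H$ and $0<a\le1$. Taking $(Sf)_a$ as a competitor in the definition of $F(f_a)$ gives

$$F(f_a)\le\|(Rf)_a\|_\nu^2+a^{-d}\lambda\|Sf\|_H^2\qquad(0<a\le1),$$

with equality at $a=1$. Comparing the derivatives at $a=1$, we obtain

$$2\langle Rf,x\cdot\nabla Rf\rangle_\nu-d\lambda\|Sf\|_H^2\le2F(f,x\cdot\nabla f).$$

By the divergence theorem, the first term equals

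$$\int_{\partial X}p\,(x\cdot\mathbf n)(Rf)^2-\int_X\operatorname{div}(px)\,(Rf)^2.$$

Here $x\cdot\mathbf n\gtrsim1$ by (DOM), and $\operatorname{div}(px)$ is bounded by (LEB). Now use (7) and the Cauchy–Schwarz inequality for $F$. ∎

**6.5 Lemma (Approximation Error).** *Let $\lambda\le\kappa(1)m^{-2s}$. For integers $1\le j\le t$ and real $j\le a\le s$,*
$$\|Rf\|_{W^j(X)}\lesssim M^{j-1/2}m^{1/2-a}\|f\|_{W^a(X)}.$$

*Proof.* Let $\|f\|_{W^a(X)}=1$, and consider the commutator $z:=\partial_iSf-S\partial_if\in H$. Let $u\in H$ have bounded spectrum. Using (6) and skew-symmetry,

$$
\begin{aligned}
\langle z,u\rangle_\lambda&=-\langle\partial_iRf,u\rangle_\nu-\lambda\langle Sf,\partial_iu\rangle_H\\
&=-\langle\partial_iRf,u\rangle_\nu-\langle Rf,\partial_iu\rangle_\nu\\
&=-\int_{\partial X}p\,\mathbf n_i\,(Rf)\,u+\int_X(\partial_ip)(Rf)\,u.
\end{aligned}
$$

Lemma 6.4 and Corollary 6.3 give $\|Rf\|_{L_2(\partial X)}\lesssim m^{1/2-a}$ and $\|Rf\|_\nu\lesssim m^{-a}$. Functions of bounded spectrum are dense in $H$, so Lemma 6.1(iii) yields $\|z\|_\lambda\lesssim M^{1/2}m^{1/2-a}$.

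Since $\partial_iRf=R\partial_if-z$, Lemma 6.1(ii) implies

$$\|\partial_iRf\|_{W^{j-1}(X)}\lesssim\|R\partial_if\|_{W^{j-1}(X)}+M^{j-1/2}m^{1/2-a}.$$

For $j=1$, the first term on the right is $O(m^{1-a})$ by Corollary 6.3. For $j>1$, it is $O(M^{j-3/2}m^{3/2-a})$ by induction. In both cases $m\le M$ finishes the proof. ∎

We now pass to the sample. The following notation and Lemma 6.6 apply to every $\lambda>0$. Let $K_x$ represent evaluation at $x$ in $(H,\langle\cdot,\cdot\rangle_\lambda)$. In this Hilbert space define

$$
\mathcal N_\infty:=\sup_{x\in X}\|K_x\|_\lambda^2,\quad C:=\mathbb E\,K_x\otimes K_x,\quad\hat C:=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\quad J:=I+\hat C-C.
$$

Then $\langle Ju,u'\rangle_\lambda=\langle u,u'\rangle_n+\lambda\langle u,u'\rangle_H$, where $\langle\cdot,\cdot\rangle_n$ is the empirical inner product. Hence $Jf_{D,\lambda}=\frac1n\sum_iy_iK_{x_i}$, and (6) gives

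$$
f_{D,\lambda}-f_P^*=-Rf_P^*+J^{-1}Z+J^{-1}Z',\tag{12}
$$

where

$$
Z:=\frac1n\sum_iRf_P^*(x_i)K_{x_i}-\mathbb E\big(Rf_P^*(x)K_x\big),\qquad Z':=\frac1n\sum_i\big(y_i-f_P^*(x_i)\big)K_{x_i}.
$$

**6.6 Lemma.** *We have $\mathbb E\|Z\|_\lambda^2\le\mathcal N_\infty\|Rf_P^*\|_\nu^2/n$. If $\mathcal N_\infty\le n/\log^3n$ and $n$ exceeds an absolute constant, then the event $\Omega:=\{\frac12I\preceq J\preceq\frac32I\}$ has probability at least $1-1/n$.*

*Proof.* The first claim follows from independence. For the second, apply Theorem A.2 to $K_x\otimes K_x$ with $\tau=\log(2n)$ and $V=\mathcal N_\infty(C+\Pi)$, where $\Pi$ is any orthogonal projection of rank one. Since $C\preceq I$ and $\operatorname{tr}C\le\mathcal N_\infty$, we have $\mathcal N_\infty\le\|V\|\le2\mathcal N_\infty$ and $\operatorname{tr}V/\|V\|\le n+1$. ∎

If $\lambda=\lambda(m)$ and $m^{d+2}\le n$, then Lemma 6.1(i) gives $\mathcal N_\infty\lesssim m^{d-1}M\le n^{(d+1)/(d+2)}$. So Lemma 6.6 applies for $n\ge n_0$. If also $\|Rf_P^*\|_\nu\lesssim Bm^{-s}$, then Lemma 6.1(ii) gives

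$$
\mathbb E\big(\mathbf 1_\Omega\|J^{-1}Z\|_{W^t(X)}^2\big)\lesssim\frac{M^{2t+1}m^{d-1}}nB^2m^{-2s}\le\frac{m^{d+2}}nB^2\mathcal B(m).\tag{13}
$$

*Proof of Theorem 3.1.* (i) The first term in (12) is bounded by Lemma 6.5, and the second by Corollary 6.3 and (13).

For the third term, condition on a design in $\Omega$. Since $\hat C\preceq J$, the covariance of $J^{-1}Z'$ is at most $\frac{\sigma^2}nJ^{-1}\hat CJ^{-1}\preceq\frac{2\sigma^2}nI$. By Lemma 6.1(i), the conditional variance of $\partial^\alpha J^{-1}Z'(x)$ is therefore

$$O\big(\sigma^2m^{d-1}\omega(x)^{2|\alpha|+1}/n\big).$$

Integrating with (9) and adding the three terms gives

$$\mathbb E\big(\mathbf 1_\Omega\|f_{D,\lambda}-f_P^*\|_{W^t(X)}^2\big)\lesssim\Phi_n(m).$$

Markov's inequality proves (i).

(ii) Let $g$ be the approximant of $f_P^*$ from Corollary 6.3. By (6),

$$\|Sf_P^*-g\|_\lambda^2=\|f_P^*-g\|_\nu^2+\lambda\|g\|_H^2-F(f_P^*)\lesssim B^2m^{-2s}.$$

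By Lemma 6.1(ii), the squared norm on the left side of (ii) is $O(m^{2t}\|\cdot\|_\lambda^2)$ on $H$. Hence $f_P^*-g$ and $Sf_P^*-g$ each contribute $O(B^2m^{2t-2s})$. So does $\mathbf 1_\Omega J^{-1}Z$ in expectation. By the variance bound above and (9), $\mathbf 1_\Omega J^{-1}Z'$ contributes $O(\sigma^2m^{d+2t}/n)$ in expectation. Markov's inequality completes the proof. ∎

### 6.3 Lower Rates

Both lower bounds use a function of bandwidth $O(m)$ that varies on the much finer scale $1/M$ at the end of a half-line. This is possible because the function is large on the other side.

**6.7 Lemma.** *Let $q:=2t+d+2$. There is an entire function $v$, real on $\mathbb R$, with $v(0)=1$ and the following properties for $0\le j\le t+1$:*

*(a) $|v^{(j)}(y)|\lesssim m^je^{c\rho/2}e^{\epsilon m|\operatorname{Im}y|/2}(1+m|y|)^{-q}$ for $y\in\mathbb C$.*

*(b) $|v(y)|\lesssim(1+My)^{-q/2}$ for $y\ge0$.*

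*(c) $|v^{(j)}|\lesssim M^j$ on $[0,1/M]$, and $|v^{(j)}|\lesssim1$ on $[1/4,2]$.*

*Proof.* Put $\eta:=\min\{\epsilon,c\}/(6q)$ and

$$v(y):=\Big(\frac{\sin w}w\Big)^q,\qquad w^2:=\eta^2(m^2y^2+2My)=\eta^2\big((my+\rho)^2-\rho^2\big).$$

From $2|\operatorname{Im}w|^2=|w^2|-\operatorname{Re}w^2$ we get $|\operatorname{Im}w|\le\eta m|\operatorname{Im}y|+\eta\rho$. Moreover,

$$1+\eta m|y|\le1+|w|+2\eta\rho\le e^{2\eta\rho}(1+|w|).$$

Since $|\sin w/w|\lesssim e^{|\operatorname{Im}w|}/(1+|w|)$, this proves (a) for $j=0$. Cauchy's estimates on discs of radius $1/m$ give the remaining $j$.

For $y\ge0$, $w$ is real and $w^2\ge2\eta^2My$, which gives (b). On the disc $|y|\le2/M$, $w$ is bounded, which gives the first part of (c). On $[1/4,2]$, the function $w/m$ is bounded below and has bounded derivatives, because $\rho\le m$. Thus $|v^{(j)}|\lesssim m^{j-q}\le1$ there. ∎

**6.8 Lemma (Variance).** *Assume Gaussian noise and let $\rho$ be sufficiently large. Then, on the event $\Omega$ for $\lambda(m)$, the conditional variance of $f_{D,\lambda'}$ in $W^t(X)$ is $\gtrsim\sigma^2\mathcal V(m)/n$ for all $0<\lambda'\le\lambda(m)$.*

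*Proof.* Let $\Lambda$ be a bounded linear functional on $H$, and let $\mathbf K$ be the kernel matrix. The conditional variance of $\Lambda f_{D,\lambda'}$ is

$$\sigma^2\big|(\mathbf K+n\lambda')^{-1}(\Lambda k(x_i,\cdot))_i\big|^2.$$

This is non-increasing in $\lambda'$, so we may take $\lambda'=\lambda$.

Write $\Lambda=\langle\cdot,w\rangle_\lambda$. The variance then equals $\sigma^2\|J^{-1}w\|_n^2/n$. For $g\in H$ we have $\Lambda g=\langle J^{-1}w,g\rangle_n+\lambda\langle J^{-1}w,g\rangle_H$. On $\Omega$ this implies

$$
\|J^{-1}w\|_n\ge\frac{|\Lambda g|-2\|w\|_\lambda\sqrt\lambda\|g\|_H}{2\|g\|_\lambda}.\tag{14}
$$

We apply (14) twice. Each time, $g$ is obtained from a function $U$ by Lemma 6.2.

*Interior points.* Let $x$ lie in a fixed closed ball in $X$, and let $\Lambda u:=\partial_1^tu(x)$. Choose a Schwartz function $\psi$ with spectrum in the unit ball and $\partial_1^t\psi(0)\ne0$. Put $U:=m^{d/2}\psi(\epsilon m(\cdot-x))$. Then $\|U\|_{L_2(\mathbb R^d)}\lesssim1$ and, by Lemma 6.1(i),

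$$|\Lambda U|\gtrsim m^{t+d/2}\gtrsim\|w\|_\lambda.$$

For large $\rho$, (14) gives $\|J^{-1}w\|_n^2\gtrsim m^{d+2t}$.

*Points near the boundary.* Let $x_0\in\partial X$ be closest to $x$, let $\theta:=-\mathbf n(x_0)$, and let $\Lambda u:=\partial_\theta^tu(x)$. Write the points of $\mathbb R^d$ as $x_0+y\theta+z$ with $z\perp\theta$. By convexity, $y>0$ on $X$. Put

$$U:=M^{1/2}m^{(d-1)/2}\,(My)^tv(y)\,\psi_0(\epsilon mz/2),$$

where $\psi_0$ is a Schwartz function on $\mathbb R^{d-1}$ with spectrum in the unit ball and $\psi_0(0)=1$. For $d=1$ this factor is absent.

By Lemma 6.7(a) and the Paley–Wiener theorem, $U$ has spectrum in $|\xi|\le\epsilon m$, and $\|U\|_{L_2(\mathbb R^d)}\lesssim\rho^{t+1/2}e^{c\rho/2}$. The error in Lemma 6.2 therefore tends to zero as $\rho\to\infty$. By (b), $\|U\|_{L_2(X)}\lesssim1$. By (c) and Lemma 6.1(i), there is a constant $c_1>0$ such that

$$|\Lambda U|\gtrsim M^{t+1/2}m^{(d-1)/2}\gtrsim\|w\|_\lambda\qquad\text{if }\operatorname{dist}(x,\partial X)\le c_1/M.$$

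For large $\rho$, (14) gives $\|J^{-1}w\|_n^2\gtrsim m^{d-1}M^{2t+1}$ on this layer, which has volume $\gtrsim1/M$.

Integrating both bounds over $x$ proves the lemma. ∎

In the next two lemmas, $\nu$ is the uniform distribution on the unit ball $X$. We put $Y_0:=1$ and $Y_1(x):=x_1/|x|$.

The first lemma shows that Lemma 6.4 is sharp. A thin oscillating shell has $F\gtrsim1$ when it lies inside $X$, and $F=0$ when it lies outside. As the shell moves outward, this change has to pass through the boundary residual.

**6.9 Lemma (Large Boundary Residual).** *There are $l\in\{0,1\}$ and a smooth $f$ with $\|f\|_\nu\lesssim1$ and $\|f\|_{W^s(X)}\lesssim m^s$ such that $Rf(x)=E(|x|)Y_l(x)$ with $E(1)\gtrsim\sqrt m$.*

*Proof.* For smooth $f$ and $g$, (6) gives

$$F(\partial_if,g)=\langle\partial_iRf,Rg\rangle_\nu+\lambda\langle\partial_iSf,Sg\rangle_H.$$

Add the same identity with $f$ and $g$ exchanged. The terms in $H$ cancel. Since $p$ is constant, we obtain

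$$
F(\partial_if,g)+F(f,\partial_ig)=p\int_{\partial X}\mathbf n_i\,(Rf)(Rg).\tag{15}
$$

Fix $0\ne\chi\in C_c^\infty(-1,1)$ and put $\mu:=Lm$, with a constant $L\ge4$ to be chosen. For $1/2\le y\le2$ define

$$f_y(x):=\sqrt\mu\,\chi'\big(\mu(|x|-y)\big),\qquad V_y(x):=f_y(x)\frac x{|x|},\qquad\mathcal E(y):=F(f_y)+\sum_{i=1}^dF(V_{y,i}).$$

Then $\mathcal E(2)=0$. Uniformly in $L$, we have $\|f_y\|_\nu\lesssim1$ and $\|f_{1/2}\|_\nu\gtrsim1$.

A radial integration by parts and Lemma 6.1(ii) give, for $u\in H$,

$$|\langle f_{1/2},u\rangle_\nu|\lesssim\mu^{-1}\|u\|_{W^1(X_{1/4})}\lesssim L^{-1}\|u\|_\lambda.$$

So $\|Sf_{1/2}\|_\lambda\lesssim1/L$ by (6). For large $L$, (7) then gives $\mathcal E(1/2)\gtrsim1$.

The operator $S$ commutes with the orthogonal group. Hence $Rf_y$ is radial, and the field $(RV_{y,i})_i$ is a radial function times $x/|x|$. Let $A_0(y)$ and $A_1(y)$ be the values of these two radial functions at $|x|=1$. We have

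$$\partial_yf_y=-\operatorname{div}V_y+(d-1)\frac{f_y}{|x|},\qquad\partial_yV_y=-\nabla f_y.$$

Since $p\,|\partial X|=d$, Identity (15) yields

$$\mathcal E'(y)=-2d\,A_0(y)A_1(y)+2(d-1)\,F\big(f_y,f_y/|x|\big).$$

Furthermore, $F(f_y,f_y/y)\ge0$ and $\|f_y/|x|-f_y/y\|_\nu\lesssim1/\mu$. Integrating over $y$ gives

$$2d\int_{1/2}^2A_0A_1\,dy\ge\mathcal E(1/2)-O(1/L).$$

We fix $L$ so large that the right side is $\gtrsim1$. Then $\|A_l\|_{L_2(1/2,2)}\gtrsim1$ for some $l\in\{0,1\}$. Put

$$f:=Y_l\,\sqrt\mu\int_{1/2}^2\frac{A_l(y)}{\|A_l\|_{L_2}}\,f_y\,dy.$$

The radial profile of $f$ vanishes on $[0,1/4]$. It is the convolution of $\mu\chi'(\mu\,\cdot)$ with a function of unit $L_2$-norm. Young's inequality gives $\|f\|_{W^j(X)}\lesssim m^j$ for integers $0\le j\le\lceil s\rceil$, and interpolation gives the bound for $s$. Finally, by linearity, $E(1)=\sqrt\mu\,\|A_l\|_{L_2}\gtrsim\sqrt m$. ∎

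**6.10 Lemma (Large Approximation Error).** *For sufficiently large $\rho$, the function of Lemma 6.9 satisfies $\|Rf\|_{W^t(X)}^2\gtrsim mM^{2t-1}$.*

*Proof.* Put $\varphi:=(y^{t-1}v)^{(t)}$ and

$$U(x):=\big(\varphi(1-|x|)+(-1)^l\varphi(1+|x|)\big)\,Y_l(x).$$

This is $x_1^l$ times an even entire function of $|x|$, so $U$ extends to an entire function on $\mathbb C^d$. We have $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. By Lemma 6.7(a) and the Paley–Wiener theorem, the spectrum of $U$ lies in $|\xi|\le\epsilon m$.

On $\mathbb R$, Lemma 6.7(a) gives $|\varphi(y)|\lesssim me^{c\rho/2}(1+m|y|)^{t-q}$. Hence $\|U\|_{L_2(\mathbb R^d)}\lesssim\sqrt m\,e^{c\rho/2}$, and Lemma 6.2 implies

$$
|\langle Rf,U\rangle_\nu|\le F(f)^{1/2}F(U)^{1/2}\lesssim\sqrt m\,e^{-c\rho/2}.\tag{16}
$$

In polar coordinates, $\langle Rf,U\rangle_\nu$ is a positive constant times

$$\int_0^1E(1-y)(1-y)^{d-1}\big(\varphi(y)+(-1)^l\varphi(2-y)\big)\,dy.$$

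Let $\tilde E(y)$ be $E(1-y)(1-y)^{d-1}$ multiplied by a fixed smooth cutoff that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. We have $|\varphi|\lesssim1$ on $[1/4,2]$ and $\|Rf\|_\nu\lesssim1$. So (16) gives

$$\Big|\int_0^\infty\tilde E\varphi\,dy\Big|\lesssim\sqrt m\,e^{-c\rho/2}+1.$$

On the other hand, integrating by parts $t$ times gives

$$\int_0^\infty\tilde E\varphi\,dy=-(t-1)!\,E(1)+(-1)^t\int_0^\infty\tilde E^{(t)}(y)\,y^{t-1}v(y)\,dy.$$

By Lemma 6.7(b), $\|y^{t-1}v\|_{L_2(0,\infty)}\lesssim M^{1/2-t}$. Also $\|\tilde E^{(t)}\|_{L_2(0,\infty)}\lesssim\|Rf\|_{W^t(X)}$. Altogether,

$$\sqrt m\lesssim E(1)\lesssim M^{1/2-t}\|Rf\|_{W^t(X)}+\sqrt m\,e^{-c\rho/2}+1.$$

Since $m\ge\rho$, the last two terms can be absorbed when $\rho$ is large. ∎

*Proof of Theorem 3.2.* Choose $\rho_1$ large enough for Lemmas 6.8 and 6.10. Given the design, $f_{D,\lambda}-f_P^*$ is a Gaussian element of $W^t(X)$. Part (i) therefore follows from Lemmas 6.6, 6.8, and A.3.

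For (ii), take $f$ from Lemma 6.9. Put $f_P^*:=c_2Bm^{-s}f$, with a constant $c_2>0$ small enough for (SRC). Then

$$\|Rf_P^*\|_\nu\lesssim Bm^{-s},\qquad\|Rf_P^*\|_{W^t(X)}^2\gtrsim B^2\mathcal B(m).$$

If $c_0$ is small, then (13) and Markov's inequality show that, with probability at least $1/2$, the design lies in $\Omega$ and

$$\|J^{-1}Z\|_{W^t(X)}\le\tfrac12\|Rf_P^*\|_{W^t(X)}.$$

For such designs, the conditional mean in (12) has squared norm $\gtrsim B^2\mathcal B(m)$. By Lemma 6.8, the conditional variance is $\gtrsim\sigma^2\mathcal V(m)/n$. Lemma A.3 gives the claim with probability at least $1/48$. ∎

It remains to rule out large regularization parameters.

**6.11 Lemma.** *Assume Gaussian noise. Let $\lambda>0$ satisfy $k(0,0)/\lambda\le n/\log^3n$, and let $n$ exceed an absolute constant. Then, with probability at least $1/50$,*
$$\|f_{D,\lambda}-f_P^*\|_\nu\ge\frac{\lambda}{2(\lambda+\|T\|)}\|f_P^*\|_\nu.$$

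*Proof.* We have $\mathcal N_\infty\le k(0,0)/\lambda$. By Lemma 6.6 and Markov's inequality, $\|J^{-1}Z\|_\nu\le\frac12\|Rf_P^*\|_\nu$ with probability at least $1/2$. Now use (12), the identity $R=\lambda(T+\lambda)^{-1}$, and Lemma A.3 in $L_2(\nu)$. ∎

In the last two proofs, constants may also depend on $B$ and $\sigma$. In the first they may depend on the kernel as well.

*Proof of Theorem 3.3.* In (i), $\rho$ is bounded, so the claim follows from Theorem 3.1 and (5).

For (ii), fix $m_1\ge m_0$ such that $\rho(m)\ge\rho_1$ and $\lambda(m)\le\kappa(1)m^{-2s}$ for all $m\ge m_1$. Note that $\Phi_n^*\le\Phi_n(m_1)\lesssim1$.

To prove the upper bound, choose $m\ge m_0$ with $\Phi_n(m)\le2\Phi_n^*$. If $m_1\le m\le n^{1/(d+2)}$, apply Theorem 3.1 to $m$. Otherwise $\Phi_n^*\gtrsim1$, and we apply it to $m_1$.

To prove the lower bound, put $\bar m:=(c_0n)^{1/(d+2)}$ and distinguish three cases.

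- If $\lambda\ge\lambda(m_1)$, Lemma 6.11 with a constant target gives an error $\gtrsim1$.
- If $\lambda\le\lambda(\bar m)$, Theorem 3.2(i) gives an error $\gtrsim1$.
- Otherwise $\lambda=\lambda(m)$ with $m_1<m<\bar m$, and Theorem 3.2(ii) applies.

Finally, for each $A>1$ we have $\rho(m)\ge A$ outside a bounded range of $m$. On that range, $\Phi_n$ is bounded below uniformly in $n$. Minimizing $A^{2t-1}m^{-2(s-t)}+m^{d+2t}/n$ therefore gives

$$\liminf_{n\to\infty}\ \Phi_n^*\,n^{\frac{2(s-t)}{2s+d}}\gtrsim A^{\vartheta}.$$

Let $A\to\infty$. ∎

*Proof of Corollary 4.1.* For the upper bound, take $m:=(n\log^{2t-1}n)^{1/(2s+d)}$ and $\ell:=\sqrt{s\log n}/m$. For large $n$, (8) gives $\rho=s\log n$ and $\lambda(m)=n^{-3s}$. Theorem 3.1 applies and yields the stated rate.

For the lower bound, put $\gamma:=\frac12\min\{\frac1{d+2},\frac{s-t}{2s+d}\}$. Uniformly over the permitted widths, $k(0,0)\lesssim n^{d/(d+2)}$ and $\|T\|\le\sup p\cdot\sup\kappa\lesssim1$. If $\lambda\ge n^{-\gamma}$, Lemma 6.11 thus gives a squared error $\gtrsim n^{-2\gamma}$, which exceeds the stated rate.

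Now let $\lambda<n^{-\gamma}$. By (8) and $\ell\le1$, we have $\lambda(m)\ge(e^3\rho)^{-\rho}$ for all admissible $m$. Hence, for large $n$, $\lambda=\lambda(m)$ for some $m$ with $\rho(m)\ge\rho_1$. Using (8) again,

$$\rho(m)\ge\min\{m,\tfrac\gamma3\log n\}.$$

Let $\bar m:=(c_0n)^{1/(d+2)}$. The lower limit on $\ell$ ensures $\rho(\bar m)\ge\rho_1$. So if $m>\bar m$, Theorem 3.2(i) gives an error $\gtrsim1$.

If $m\le\bar m$, we use Theorem 3.2(ii). For $m<\log n$ we have $\Phi_n(m)\gtrsim(\log n)^{-2s}$. For $m\ge\log n$ we have

$$
\Phi_n(m)\gtrsim(\log n)^{2t-1}m^{-2(s-t)}+\frac{m^{d+2t}}n\gtrsim n^{-\frac{2(s-t)}{2s+d}}(\log n)^\vartheta.\qquad∎
$$

## A Auxiliary Results and Concentration Inequalities

**A.1 Lemma.** *Let $N\ge1$, $0\le j\le t$, and $\Delta(z):=N^{-1}\sqrt{1-z^2}+N^{-2}$. Let $Q$ be a polynomial of degree at most $N$, in one variable in (i) and (ii), and in $d$ variables in (iii). With constants depending only on $d$ and $t$:*

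*(i) $|Q^{(j)}(z)|^2\lesssim\Delta(z)^{-2j-1}\|Q\|_{L_2(-1,1)}^2$ for $|z|\le1$.*

*(ii) $\|Q^{(j)}\|_{L_2(-1,1)}\lesssim N^{2j}\|Q\|_{L_2(-1,1)}$ and $\|Q^{(j)}\|_{L_2(-1/2,1/2)}\lesssim N^j\|Q\|_{L_2(-1,1)}$.*

*(iii) $|\partial^\alpha Q(x)|^2\lesssim N^{d-1}\Delta(|x|)^{-2j-1}\|Q\|_{L_2(\{|x|<1\})}^2$ for $|\alpha|=j$ and $1/2\le|x|\le1$.*

*Proof.* Let $p_l$ be the orthonormal Legendre polynomials. The bounds for Jacobi polynomials in [15, Theorem 7.32.2] give, for $l\ge1$,

$$|p_l^{(j)}(z)|\lesssim l^j\min\{l,(1-z^2)^{-1/2}\}^{j+1/2}.$$

Summing the squares over $l\le N$ proves (i). For $j\ge1$, integrating (i) gives the first bound in (ii). The second holds because the $p_l^{(j)}$, $l\ge j$, are orthogonal for the weight $(1-z^2)^j$, with squared norms $(l+j)!/(l-j)!$.

For (iii) we may assume $d\ge2$. On the annulus, $\partial^\alpha$ is a combination, with bounded coefficients, of operators $\partial_\varrho^iL_1\cdots L_l$ with $i+l\le j$. Here $\partial_\varrho$ is the radial derivative and the $L$'s generate coordinate rotations.

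The polynomials of degree at most $N$ on $\mathbb S^{d-1}$ form a rotation-invariant space of dimension $O(N^{d-1})$. On this space, $\|\cdot\|_\infty^2\lesssim N^{d-1}\|\cdot\|_{L_2}^2$, and each $L$ has $L_2$-norm at most $N$. Hence

$$|\partial_\varrho^iL_1\cdots L_lQ(\varrho\theta)|^2\lesssim N^{d-1+2l}\int_{\mathbb S^{d-1}}|\partial_\varrho^iQ(\varrho\theta')|^2\,d\theta'.$$

Apply (i) in the variable $\varrho\in[1/4,1]$, and use $N\lesssim1/\Delta$. ∎

The following inequality is due to Minsker [11]. We use the form stated in [5, Appendix A].

**A.2 Theorem.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|\xi_1\|\le A$ almost surely and that $\mathbb E\xi_1^2\preceq V$ for a trace class operator $V$. Put $g:=\log(2e\operatorname{tr}V/\|V\|)$. Then, for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{4\tau Ag}{3n}+\sqrt{\frac{2\tau\|V\|g}n}.$$

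**A.3 Lemma.** *Let $\zeta$ be a centered Gaussian element of a Hilbert space and let $b$ be a fixed vector. With probability at least $1/24$,*
$$\|b+\zeta\|^2\ge\|b\|^2+\tfrac12\mathbb E\|\zeta\|^2.$$

*Proof.* We have $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$. By the Paley–Zygmund inequality, $\|\zeta\|^2\ge\frac12\mathbb E\|\zeta\|^2$ with probability at least $1/12$. By symmetry, $\langle b,\zeta\rangle\ge0$ on at least half of this event. ∎
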